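# Which Brewster–Zidek estimators of the entropy of several exponential distributions are admissible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the entropy of $k$ exponential populations with a common scale and unknown locations, under squared error and linex losses. For $k\ge2$ the Brewster–Zidek construction involves a choice, because the vector of sample minima can be conditioned on the dilates of a cube, a ball, a simplex or any other shape. We give a necessary and sufficient condition on the shape for the resulting estimator to be admissible among all estimators. The condition is the same for all these losses and all sample sizes. For two populations it says that the shape is convex and satisfies a centroid inequality, and every symmetric convex shape qualifies. For three or more populations no smooth absolute norm qualifies. In particular, every $\ell_p$ ball yields an improvement on the minimum risk invariant estimator, but the improvement is admissible only if $p=1$, or if $k=2$ and $p\ge1$. We also show that the smooth estimator of Patra, Bajpai and Misra is not minimax for any $k\ge2$, although it is admissible for nonnegative locations. The results carry over to records and censored samples.

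## 1 Introduction

Entropy measures how unpredictable a lifetime is. For an exponential law with scale $\sigma$, the Shannon and Rényi entropies differ from $\ln\sigma$ by known constants. Their estimation is therefore a scale problem with nuisance locations, of the kind first studied by Stein [21].

For a normal variance, Brewster and Zidek [4] obtained a smooth improvement on the best equivariant estimator by conditioning on a nested family of sets. Proskin [19] proved it admissible. For one exponential population, inadmissibility of the usual scale estimator is due to Arnold [1] and Zidek [22], and a smooth improvement to Brewster [3]. Madi and Tsui [16] found improved estimators of the common scale of several exponential populations, and Madi and Leonard [15] compared them numerically with Bayes estimators.

Patra, Bajpai and Misra [17] treated the entropy of several populations by conditioning on boxes, a construction also used in [13]. Kourouklis [10] has recently unified many dominance results for scale and entropy that use a one-dimensional auxiliary statistic.

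With several populations the auxiliary statistic is a vector, so the conditioning sets can have many shapes. We ask which shapes give an estimator that cannot be improved further. To our knowledge this question has not been considered.

Take independent samples of size $n\ge2$ from the densities $\sigma^{-1}e^{-(x-\theta_i)/\sigma}$, $x>\theta_i$, $i=1,\dots,k$. Put $X_i=nX_{i(1)}$ and $S=\sum_{i,j}(X_{ij}-X_{i(1)})$. The sufficient statistic $(X,S)$ has the representation
$$X_i=\beta_i+\sigma E_i,\qquad S=\sigma V,\tag{1.1}$$
where $\beta_i=n\theta_i$, the $E_i$ are standard exponential, $V\sim \mathrm{Gamma}(m,1)$ with $m=k(n-1)$, and all are independent. Our proofs hold for any $m>0$, and $m$ stays fixed when some $X_i$ are omitted. Write
$$Z=X/S,\qquad \eta=\beta/\sigma,\qquad N=m+k,\qquad |y|=y_1+\dots+y_k .$$
Inequalities between vectors are coordinatewise. The full parameter space is $\Theta$, and $\Theta_+$ is the part where $\beta\ge0$. The letter $C$ denotes a constant that may change from line to line.

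An estimator $T$ of $\ln\sigma$ incurs the loss $L(T-\ln\sigma)$, where
$$L(t)=t^2/2\quad(a=0)\qquad\text{or}\qquad L(t)=(e^{at}-at-1)/a^2\quad(a\ne0,\ a>-m).$$
Both losses satisfy
$$L(t+\gamma)-L(t)=L(\gamma)+L'(\gamma)L'(t).\tag{1.2}$$

The *root* of a positive weight $f$ on $(0,\infty)$ is the solution $d$ of $\int L'(\ln v+d)f(v)\,dv=0$. If $g\ge0$ is nondecreasing, then subtracting $g(e^{-d})$ from $g$ shows that
$$\int_0^\infty L'(\ln v+d)\,g(v)f(v)\,dv\ge0,\tag{1.3}$$
strictly unless $g$ is constant. Thus the root of $gf$ is at most $d$. Both inequalities reverse for nonincreasing $g$.

Let $q_0$ and $p_0$ be the roots of $v^{m-1}e^{-v}$ and $v^{N-1}e^{-v}$. The minimum risk invariant estimator (MRIE) is $T_0=\ln S+q_0$. It has constant risk and is minimax on $\Theta$ by the Hunt–Stein theorem [9].

Section 2 constructs the estimators and compares them with $T_0$. Section 3 gives a necessary condition for admissibility, and Section 4 proves it sufficient. Section 5 translates the condition into geometry and contains the results on shapes. Section 6 covers other sampling schemes, and Section 7 concludes.

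## 2 Brewster–Zidek type estimators

Let $\mathcal M$ be the class of continuous functions $M:[0,\infty)^k\to(0,\infty)$ with $M(0)=1$ such that

- (i) for each $y$, $M(ty)$ is nonincreasing and $t^kM(ty)$ is nondecreasing in $t>0$;
- (ii) $M(y)\le C\prod_i(1+y_i)^{-1}$.

For $z>0$ let $p_z$ be the probability density proportional to $v^{N-1}e^{-v}M(vz)$, and let $d_M(z)$ be its root. On $\{Z>0\}$ define
$$T_M=\ln S+d_M(Z).$$

**Lemma 2.1.** *Put $w(v)=1+v^a+\ln^2v$. For $M\in\mathcal M$ we have $p_0\le d_M\le q_0$ and, uniformly in $z$,*
$$L(\ln v+d_M(z))+|L'(\ln v+d_M(z))|\le Cw(v),\qquad \int_0^\infty w(v)p_z(v)\,dv\le C.$$

**Proof:** The bounds on $d_M$ follow from (i) and (1.3), and they give the first inequality. By (i), $M(vz)/M(z)$ lies between $1$ and $v^{-k}$. Hence $p_z(v)\le Cv^{m-1}(1+v)^ke^{-v}$, which gives the second. $\square$

Negative minima will be handled by lack of memory. For $P\subseteq\{1,\dots,k\}$, let $\Omega_P$ be the event that $X_i>0$ exactly for $i\in P$. Given $\Omega_P$, the pair $(X_P,S)$ follows (1.1) with locations $\beta_i^+=\max(\beta_i,0)$. So if $T=T^P(X_P,S)$ on each $\Omega_P$, then
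$$R(\beta,\sigma;T)=\sum_P\Pr(\Omega_P)\,R(\beta_P^+,\sigma;T^P).\tag{2.1}$$

### 2.1 The product estimator

The smooth estimator $T_{BZ}$ of [17] equals $T_0$ off $\{Z>0\}$. On $\{Z>0\}$ it equals $T_M$ with
$$M(y)=\prod_{i=1}^k\frac{1-e^{-y_i}}{y_i},\tag{2.2}$$
which belongs to $\mathcal M$. Theorem 3.3 of [17] states that $T_{BZ}$ dominates $T_0$. The partition used there consists of boxes along a single increasing chain and does not fill the orthant. The conclusion is in fact false.

**Theorem 2.2.** *If $k\ge2$, the risk of $T_{BZ}$ exceeds that of $T_0$ at every $\beta\le0$. Hence $T_{BZ}$ is not minimax.*

**Proof:** By (2.1) it suffices to take $\beta=0$. Let $d_j(z_1,\dots,z_j)$ be the root of $v^{m-1}e^{-v}\prod_{i\le j}(1-e^{-vz_i})$, and let $R_j$ be the risk of $\ln S+d_j$. Then $R_0$ and $R_k$ are the risks of $T_0$ and $T_{BZ}$.

Write $z=(z_1,\dots,z_{j-1})$. For $r'>r$ the ratio $(1-e^{-vr'})/(1-e^{-vr})$ decreases strictly in $v$. So $d_j(z,r)$, which is bounded and smooth, increases strictly to $d_{j-1}(z)$ as $r\uparrow\infty$. Following Kubokawa [11], we write the risk difference as an integral:
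$$R_{j-1}-R_j=\mathbb E\int_{Z_j}^\infty L'(\ln V+d_j)\,\partial_rd_j\,dr=\frac1{\Gamma(m)}\iint \partial_rd_j(z,r)\,B_j(z,r)\,dr\,dz,$$
where
$$B_j(z,r)=\int_0^\infty L'(\ln v+d_j(z,r))\,v^{m-1}e^{-v}(1-e^{-vr})\prod_{i<j}ve^{-vz_i}\,dv.$$
The weight in $B_j$ is the weight defining $d_j$ multiplied by $\prod_{i<j}v/(e^{vz_i}-1)$. For $j\ge2$ this factor is strictly decreasing, so $B_j<0$ by (1.3). Also $B_1=0$. Therefore $R_0=R_1<R_2<\dots<R_k$. $\square$

A comparable loss of minimaxity for sums of restricted location parameters appears in [12].

### 2.2 The estimator generated by a shape

A *shape* is a set $K=\{y\ge0:\rho(y)\le1\}$, where $\rho$ is continuous, positive off the origin, homogeneous of degree one, and nondecreasing in each coordinate. Its intercepts with the axes are $b_i=1/\rho(e_i)$, where the $e_i$ are the unit vectors. Put
$$G_\eta(t)=\Pr(\rho(\eta+E)\le t),$$
and let $d_K(r)$ be the root of $v^{m-1}e^{-v}G_0(rv)$. This is the best constant to add to $\ln S$ when $\beta=0$, given that $Z\in rK$. The Brewster–Zidek estimator generated by $K$ is
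$$T_K=\ln S+d_K(\rho(Z))\qquad\text{on }\{Z>0\}.$$
On any other $\Omega_P$ we apply the same definition to $Z_P$ and the section $K_P=\{y\in K:y_i=0\text{ for }i\notin P\}$. On $\Omega_\emptyset$ we use $T_0$.

Let $\xi$ be uniform on $K$ and put $U=|\xi|$. Then $G_0(t)=t^k\operatorname{vol}(K)\,\mathbb Ee^{-tU}$. Hence on $\{Z>0\}$ the estimator $T_K$ is $T_{M_K}$, where
$$M_K(y)=\mathbb E\,e^{-\rho(y)U}.\tag{2.3}$$
Since $G_0$ is nondecreasing and bounded, $M_K$ satisfies (i) and $M_K(y)\le C(1+|y|)^{-k}$. Thus $M_K\in\mathcal M$.

**Theorem 2.3.** *Suppose that either*

- *(a) $\rho(y)=\|(y_1/b_1,\dots,y_k/b_k)\|_p$ with $0<p\le\infty$, or*
- *(b) $k=2$ and $K$ is convex.*

*Then $T_K$ dominates $T_0$ on $\Theta$. The improvement is strict exactly when some $\beta_i>0$.*

**Proof:** Every proper section is of type (a), so by (2.1) we may assume $\eta\ge0$. We use Prékopa's theorem [18] that marginals of log-concave functions are log-concave.

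In both cases $K'=\{u:(e^{u_1},\dots,e^{u_k})\in K\}$ is convex. Therefore
$$G_0(e^s)=\int \exp\Big\{\sum_i(u_i-e^{u_i})\Big\}\,1\{u-s\mathbf 1\in K'\}\,du$$
is log-concave in $s$, where $\mathbf 1=(1,\dots,1)$. By (1.3), $d_K$ is nondecreasing, and its limits are $d_K(0+)=p_0<q_0=d_K(\infty)$. It is smooth, because the substitution $x=rv$ turns its defining integrals into Laplace transforms in $1/r$. As before,
$$R(T_0)-R(T_K)=\int_0^\infty d_K'(r)\,\mathbb E\big[L'(\ln V+d_K(r))\,G_\eta(rV)\big]\,dr .$$
This vanishes at $\eta=0$. For $\eta\neq0$ the ratio $G_\eta/G_0$ is zero near $0$ and tends to $1$. By (1.3) it remains to show that this ratio is nondecreasing.

*Case (a).* For $p=\infty$ it is the product of the nondecreasing functions $(1-e^{-(b_it-\eta_i)^+})/(1-e^{-b_it})$.

For $p<\infty$, raise the coordinates from $0$ to $\eta_i$ one at a time. At step $i$ let $\Phi$ be the distribution function of $\sum_{j\ne i}((\eta_j+E_j)/b_j)^p$, with the current values of the $\eta_j$. This function is log-concave. Indeed, for $p\ge1$ the sum is a convex function of $E$, and for $p<1$ each summand has a log-concave density. Step $i$ multiplies $G(t)$ by
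$$e^{\eta_i}\,\frac{\int_{\eta_i}^\infty\Phi(t^p-(x/b_i)^p)e^{-x}dx}{\int_0^\infty\Phi(t^p-(x/b_i)^p)e^{-x}dx},$$
with $0/0=0$. Log-concavity of $\Phi$ gives the integrands a monotone likelihood ratio in $t$, so this factor is nondecreasing.

*Case (b).* For a convex shape $D$ put $D^\eta=\{x\ge0:x+\eta\in D\}$ and $\kappa(D)=\mathbb E(|E|\mid E\in D)$. We claim that $\kappa(D^\eta)\le\kappa(D)$ whenever $D^\eta$ has positive area.

It suffices to take $\eta=(0,\eta_2)$. Let $x_2=u(x_1)$ be the upper boundary of $D$. Up to constants, passing from $D$ to $D^\eta$ multiplies the conditional density of $E_1$ by $(1-e^{-(u-\eta_2)^+})/(1-e^{-u})$. It multiplies the log-concave conditional density $g$ of $E_2$ by $g(\cdot+\eta_2)/g$. Both factors are nonincreasing, which proves the claim.

Now $\partial_\lambda\ln\Pr(E\in\lambda D)=(k-\kappa(\lambda D))/\lambda$, and $\lambda(D^\eta)=(\lambda D)^{\lambda\eta}\subseteq(\lambda D)^\eta$ for $\lambda\ge1$. Taking $D=tK$ with $G_\eta(t)>0$, we obtain
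$$\frac{G_\eta(\lambda t)}{G_\eta(t)}\ge\frac{\Pr(E\in\lambda (D^\eta))}{\Pr(E\in D^\eta)}\ge\frac{G_0(\lambda t)}{G_0(t)}.\qquad\square$$

**Example 2.1.** Let $H_r(q)=\int_0^\infty v^{q-1}e^{-v}G_0(rv)\,dv$. Under squared error loss, $d_K(r)=-\partial_q\ln H_r(q)|_{q=m}$. Under linex loss, $d_K(r)=a^{-1}\ln\{H_r(m)/H_r(m+a)\}$. For the simplex $\rho(y)=|y|$ and the cube $\rho(y)=\max_i y_i$ we have, respectively,
$$H_r(q)=\Gamma(q)\,I_{r/(1+r)}(k,q),\qquad H_r(q)=\Gamma(q)\sum_{j=0}^k(-1)^j\binom kj(1+jr)^{-q},$$
where $I$ is the regularized incomplete beta function.

## 3 Inadmissibility

Admissibility of $T_M$ will be decided by the following condition.

> **(D)** There is a measure $\mu$ on $[0,\infty)^k$ with $\mu([0,y])=e^{|y|}M(y)$ for all $y\ge0$.

Let $\Delta_I$ denote a mixed forward difference with one positive step in each coordinate $i\in I$. Since $M$ is positive and continuous, (D) is equivalent to
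$$\Delta_I\{e^{|y|}M(y)\}\ge0\qquad\text{for all nonempty }I.\tag{3.1}$$

The first two steps of the next proof follow the classical route from admissibility to generalized Bayes rules [20, 5]. The third shows that the estimator determines the prior.

**Theorem 3.1.** *Suppose $M\in\mathcal M$ fails (D), and let $\varepsilon>0$. There is a scale equivariant estimator that differs from $T_M$ only when $Z\in\mathcal C=(0,\varepsilon)^k$ and has strictly smaller risk at every point of $\Theta_+$.*

**Proof:** We assume that no such estimator exists and deduce (D). Write $d=d_M$.

*Step 1: separation.* The density of $(Z,V)$ is $e^{|\eta|}v^{N-1}e^{-v(1+|z|)}1\{vz\ge\eta\}/\Gamma(m)$. Put
$$A(\eta,z)=\int_{vz\ge\eta}v^{N-1}e^{-v(1+|z|)}dv,\qquad B(\eta,z)=\int_{vz\ge\eta}L'(\ln v+d(z))\,v^{N-1}e^{-v(1+|z|)}dv,$$
and $\alpha(\eta)=\int_{\mathcal C}A(\eta,z)\,dz>0$. For a bounded function $\gamma$ supported in $\mathcal C$, (1.2) gives
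$$R(T_M+\gamma(Z))-R(T_M)=\frac{e^{|\eta|}}{\Gamma(m)}\int_{\mathcal C}\{L(\gamma)A+L'(\gamma)B\}\,dz.\tag{3.2}$$

Suppose $0$ is not in the closed convex hull of $\{B(\eta,\cdot)/\alpha(\eta):\eta\ge0\}$ in $L^1(\mathcal C)$. The Hahn–Banach theorem then gives a bounded $g$ with $\int_{\mathcal C}gB\,dz\le-\alpha(\eta)$ for all $\eta$. For small $\lambda>0$ define $\gamma$ by $L'(\gamma)=\lambda g$, so that $L(\gamma)\le\lambda^2g^2$. The integral in (3.2) is at most $\alpha(\eta)(\lambda^2\|g\|_\infty^2-\lambda)<0$, contrary to our assumption.

Hence there are finitely supported measures $\mu_j$ such that $F_j(y)=\mu_j([0,y])$ satisfies
$$\int_{\mathcal C}\int_0^\infty v^{N-1}e^{-v(1+|z|)}F_j(vz)\,dv\,dz=1,\tag{3.3}$$
$$I_j(z):=\int_0^\infty L'(\ln v+d(z))\,v^{N-1}e^{-v(1+|z|)}F_j(vz)\,dv\to0\quad\text{in }L^1(\mathcal C).\tag{3.4}$$

*Step 2: passage to the limit.* Fix $z\in\mathcal C$. Choose $1<\lambda<\lambda'$ with $\lambda'z\in\mathcal C$ and $(1+\lambda'|z|)/\lambda<1+|z|$. Restricting (3.3) to the box $[\lambda z,\lambda'z]$ and to $v\in[t,t+1]$ gives $F_j(t\lambda z)\le C_ze^{t(1+\lambda'|z|)}$ for $t\ge1$. So for some $\delta_z>0$,
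$$e^{-v(1+|z|)}F_j(vz)\le C_ze^{-\delta_zv}\qquad\text{for all }j\text{ and }v>0.\tag{3.5}$$

In particular the $\mu_j$ are uniformly bounded on compact sets. Pass to a subsequence converging vaguely to a measure $\mu$, and put $F(y)=\mu([0,y])$ and $\tilde M(y)=e^{-|y|}F(y)$. For each $z\in\mathcal C$ we have $F_j(vz)\to F(vz)$ for all but countably many $v$. By (3.4), (3.5) and dominated convergence,
$$\int_0^\infty L'(\ln v+d(z))\,v^{N-1}e^{-v}\tilde M(vz)\,dv=0\qquad\text{for a.e. }z\in\mathcal C.\tag{3.6}$$

To see that $\mu\ne0$, put $v_0=e^{1-p_0}$. By Lemma 2.1,
$$L'(1)\le L'(\ln v+d(z))+Cw(v)1\{v\le v_0\}.$$
Integrating against the density in (3.3) gives $L'(1)\le\int_{\mathcal C}I_j+CF_j(v_0\varepsilon\mathbf 1)$. Thus $F(v_0\varepsilon\mathbf 1)\ge\limsup_j F_j(v_0\varepsilon\mathbf 1)>0$.

*Step 3: identification of $\mu$.* Write $z=\omega/s$, where $\omega>0$, $\max_i\omega_i=\varepsilon$ and $s>1$. For almost every $\omega$, (3.6) holds for almost every $s$. Fix such an $\omega$. For $q>0$ put
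$$\Lambda_q(s)=\int_0^\infty x^{q-1}e^{-sx}M(x\omega)\,dx,$$
and define $\tilde\Lambda_q$ in the same way from $\tilde M$. Both are positive, and by (3.5) both are finite for $s>1$.

Equation (3.6) also holds with $M$ in place of $\tilde M$, by the definition of $d$. So the probability densities proportional to $x^{N-1}e^{-sx}M(x\omega)$ and $x^{N-1}e^{-sx}\tilde M(x\omega)$ give the same mean to $x^a$ if $a\ne0$, and to $\ln x$ if $a=0$. By continuity this is true for every $s>1$.

Set $q=N+\max(a,0)$ and $\chi=\tilde\Lambda_q/\Lambda_q$. We claim that
$$\int_0^\infty\{\chi(s+t)-\chi(s)\}\,\Lambda_q(s+t)\,t^{|a|-1}\,dt=0,\qquad s>1.\tag{3.7}$$
If $a\ne0$, equality of the means says that $\chi=\tilde\Lambda_{q-|a|}/\Lambda_{q-|a|}$. Then (3.7) follows from the identity
$$\Gamma(|a|)\,\Lambda_{q-|a|}(s)=\int_0^\infty\Lambda_q(s+t)\,t^{|a|-1}dt$$
and its analogue for $\tilde\Lambda$. If $a=0$, insert $\ln x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ in both means and subtract. Fubini's theorem applies because the integrand has constant sign for each $x$ and $|\ln x|$ is integrable.

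The function $\chi$ is continuous. Since $M(x\omega)\to1$ and $\tilde M(x\omega)\to\mu(\{0\})$ as $x\downarrow0$, it has the limit $\chi(\infty)=\mu(\{0\})$. Suppose $\chi(s_1)>\chi(\infty)$ for some $s_1>1$. Then $\chi$ attains its maximum over $[s_1,\infty)$ at some $s$, and the integral in (3.7) is negative there. This is impossible, and so is $\chi(s_1)<\chi(\infty)$ by the same argument. Hence $\chi\equiv\mu(\{0\})$, and this constant is positive.

By uniqueness of Laplace transforms, $F(y)=\mu(\{0\})e^{|y|}M(y)$ for almost every $y$. Right continuity of $F$ extends this to every $y\ge0$. Thus $\mu/\mu(\{0\})$ satisfies (D). $\square$

## 4 Generalized Bayes estimators and admissibility

Suppose (D) holds. Put $\tau=\ln\sigma$ and use the prior $\pi(d\eta)\,d\tau$, where $\pi(d\eta)=e^{-|\eta|}\mu(d\eta)$. Let $Q$ be the product of this prior with the law of $(E,V)$.

Under $Q$ the vector $Y=\eta+E$ has density $M$, in the sense that $(Y,V,\tau)$ has density $M(y)v^{m-1}e^{-v}/\Gamma(m)$. Hence $(Z,V,\ln S)$ has density $v^{N-1}e^{-v}M(vz)/\Gamma(m)$. The posterior density of $V$ is therefore $p_Z$, and $T_M$ is generalized Bayes.

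We use Blyth's method [2] with squared cutoffs, in the spirit of [6, 7]. In logarithmic coordinates the prior can be as large as Lebesgue measure on a $(k+1)$-dimensional cone. We therefore truncate the successive gaps between the ordered coordinates at widely separated levels. The case $k=0$, where $T_M=T_0$, is included.

**Lemma 4.1.** *For $s\ge1$ there are functions $h_s$ of the parameter and $\bar h_s$ of the data, with values in $[0,1]$, such that $\{h_s>0\}$ has finite prior measure, $\bar h_s\to1$ pointwise as $s\to\infty$, and*
$$\int w(V)(h_s-\bar h_s)^2\,dQ\le C/s.$$

**Proof:** Order the coordinates of $\eta$ and of $Y$ increasingly, and put $\eta_{(0)}=Y_{(0)}=0$. For $0\le i\le k$ let
$$u_i=\tau+\ln(1+\eta_{(i)}),\qquad \bar u_i=\tau+\ln(V+Y_{(i)}).$$
The $\bar u_i$ are functions of the data, since $\sigma V=S$ and $\sigma Y=X$. Put $g_j=u_j-u_{j-1}$ for $1\le j\le k$ and $g_{k+1}=|u_k|$, and define $\bar g_j$ likewise. With $s_j=s^{2^{k+1-j}}$ set
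$$h_s=\prod_{j=1}^{k+1}(1-g_j/s_j)^+,\qquad \bar h_s=\prod_{j=1}^{k+1}(1-\bar g_j/s_j)^+ .$$
Then $\bar h_s\to1$ pointwise.

We first bound the prior. By (ii),
$$\pi(y+[0,1]^k)\le e^kM(y+\mathbf 1)\le C\int_{y+[0,1]^k}\prod_i\frac{dx_i}{1+x_i}.$$
Summing over lattice cubes shows that unit cubes in the coordinates $(\ln(1+\eta_1),\dots,\ln(1+\eta_k),\tau)$ have bounded prior mass. The set on which $g$ lies in a given unit cube is covered by $2\,k!$ cubes of side $k+1$ in those coordinates. Hence
$$\text{every unit cube of values of }g\text{ has prior mass at most }C.\tag{4.1}$$
In particular $\{h_s>0\}$ has finite measure.

Next we compare $g$ with $\bar g$. Put $\lambda=1/(1+\eta_{(i)})=e^{-(g_1+\dots+g_i)}$ and $x=V+Y_{(i)}-\eta_{(i)}\in[V,V+|E|]$. Then $\bar u_i-u_i=\ln(1-\lambda+\lambda x)$, which lies between $\lambda\ln x$ and $\lambda(x-1)$. With $W=1+|\ln V|+V+|E|$ we obtain
$$|\bar g_j-g_j|\le2We^{-(g_1+\dots+g_{j-1})},\qquad 1\le j\le k+1.$$

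Replace the factors of $h_s$ by those of $\bar h_s$ in the order $j=1,\dots,k+1$. The $j$th replacement changes the product by at most
$$\frac{2W}{s_j}\,e^{-(g_1+\dots+g_{j-1})}\,1\{g_j\le s_j+2W\}\prod_{i>j}1\{g_i\le s_i\}.$$
By (4.1), the prior integral of the square of this bound is at most $CW^3s_j^{-1}\prod_{i>j}s_i=CW^3/s$. Finally, $\mathbb E[w(V)W^3]<\infty$ because $a>-m$. $\square$

**Theorem 4.2.** *Let $M\in\mathcal M$. Then $T_M$ is admissible on $\Theta_+$ if and only if (D) holds. In that case every estimator, randomized or not, whose risk on $\Theta_+$ nowhere exceeds that of $T_M$ equals $T_M$ almost everywhere.*

**Proof:** Necessity is Theorem 3.1. Assume (D), and let $T=T_M+\gamma$ have risk nowhere larger than that of $T_M$. We count any randomizing variable as part of the data.

Write $h=h_s$, $\bar h=\bar h_s$ and $t=\ln V+d_M(Z)$, and let $\mathbb E_*$ denote posterior expectation. Put
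$$\phi=\mathbb E_*\big[h^2\{L(t+\gamma)-L(t)\}\big],\qquad J=\mathbb E_*\big[w(V)(h-\bar h)^2\big].$$
The risk of $T_M$ is bounded and $h^2$ has finite prior integral, so $\int\phi\,dQ\le0$. We show that
$$\phi\ge\tfrac14\bar h^2\min\{L(\gamma),1\}-CJ.\tag{4.2}$$

By (1.2) and $\mathbb E_*L'(t)=0$,
$$\phi=L(\gamma)\,\mathbb E_*h^2+L'(\gamma)\,\mathbb E_*[(h^2-\bar h^2)L'(t)].$$
Let $\delta>0$ be a small constant, and suppose first that $J\le\delta\bar h^2$. Then $\mathbb E_*h^2\ge\bar h^2/2$. Write $h^2-\bar h^2=2\bar h(h-\bar h)+(h-\bar h)^2$. Lemma 2.1 and the Cauchy–Schwarz inequality bound the last expectation in absolute value by $C\bar h\sqrt J$. Since $|L'|\le C(\sqrt L+L)$, for $\delta$ small enough we get
$$\phi\ge\big(\tfrac12-C\sqrt\delta\big)\bar h^2L(\gamma)-C\bar h\sqrt{JL(\gamma)}\ge\tfrac14\bar h^2L(\gamma)-CJ.$$
If instead $J>\delta\bar h^2$, then $\phi\ge-\mathbb E_*[h^2L(t)]\ge-C(\bar h^2+J)$. As $\bar h^2<J/\delta$, this again gives (4.2).

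Integrating (4.2) and using Lemma 4.1 gives $\int\bar h_s^2\min\{L(\gamma),1\}\,dQ\le C/s$. By Fatou's lemma, $\gamma=0$ almost everywhere under $Q$. The data have a positive density under $Q$, so the result follows. $\square$

For unrestricted locations we treat the sign patterns in turn, as in stepwise Bayes arguments [8].

**Theorem 4.3.** *The estimator $T_K$ is admissible on $\Theta$ if and only if $M_{K_P}$ satisfies (D) for every nonempty $P$.*

**Proof:** If a section fails (D), improve $T_K$ on $\Omega_P$ by Theorem 3.1. By (2.1) this gives a dominating estimator.

Conversely, suppose all sections satisfy (D), and let the risk of $T$ be nowhere larger than that of $T_K$. We prove that $T=T_K$ a.e. on $\Omega_P$ by downward induction on $P$.

Take $\beta_i\ge0$ for $i\in P$ and $\beta_i<0$ for $i\notin P$. The data then lie in the sets $\Omega_{P'}$ with $P'\supseteq P$. By the induction hypothesis,
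$$\mathbb E[L(T-\tau);\Omega_P]\le\mathbb E[L(T_K-\tau);\Omega_P].$$
Integrate over $\beta_i<0$, $i\notin P$, against $\prod_{i\notin P}(1+\sigma)e^{\beta_i}d\beta_i$, and note that
$$\int_{-\infty}^x\sigma^{-1}e^{-(x-\beta)/\sigma}(1+\sigma)e^\beta\,d\beta=e^x,\qquad x<0 .$$
After this integration the $X_i$ with $i\notin P$ have a probability density free of all parameters. Thus $T$ becomes a randomized estimator based on $(X_P,S)$, with risk at most that of $T_{K_P}$ for all $\beta_P\ge0$ and $\sigma>0$. Theorem 4.2 gives $T=T_K$ a.e. on $\Omega_P$. $\square$

**Example 4.1.** For (2.2), $e^{|y|}M(y)=\prod_i(e^{y_i}-1)/y_i$ is a product of positive increasing functions, so (D) holds. Thus $T_{BZ}$ is admissible on $\Theta_+$ for every $k$. For $k\ge2$ it is inadmissible on $\Theta$, because it equals $T_0$ on $\Omega_{\{1\}}$, where Theorem 2.3 improves it. The case $k=1$ also shows that every one-dimensional section of a shape satisfies (D).

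## 5 Admissible shapes

Let $c=\mathbb EU$ be the sum of the coordinates of the centroid of $K$. The admissibility statements of this section hold on both $\Theta$ and $\Theta_+$.

**Lemma 5.1.** *If $T_K$ is admissible, then $c\le\min_ib_i$, and $\Delta_I\rho\le0$ whenever $I$ has at least two elements.*

**Proof:** The function $F(y)=e^{|y|}M_K(y)$ satisfies (3.1). By (2.3), $(F(ty)-1)/t\to|y|-c\rho(y)$ as $t\downarrow0$. So all mixed differences of $|y|-c\rho(y)$ are nonnegative. The first differences at the origin give $c\le b_i$. The mixed differences of $|y|$ of higher order vanish, which gives the second claim. $\square$

### 5.1 Two populations

**Theorem 5.2.** *Let $k=2$. Then $T_K$ is admissible if and only if $K$ is convex and $c\le\min(b_1,b_2)$. This holds for every convex shape symmetric about the diagonal. Every admissible $T_K$ dominates $T_0$.*

**Proof:** Put $\varphi(x)=\rho(x,1)$, and suppose $T_K$ is admissible. For $x>0$ and $\lambda>1$, Lemma 5.1 applied to the rectangle $[x,\lambda x]\times[1,\lambda]$ gives
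$$(1+\lambda)\varphi(x)\le\varphi(\lambda x)+\lambda\varphi(x/\lambda).$$
Since $(1+\lambda)x=\lambda x+\lambda(x/\lambda)$, every chord of the continuous function $\varphi$ has an interior point on or above the graph. Hence $\varphi$ is convex, and so is $\rho(y)=y_2\varphi(y_1/y_2)$. Lemma 5.1 also gives the bound on $c$.

Conversely, let $K$ be convex with $c\le\min(b_1,b_2)$. Monotonicity and subadditivity give $0\le\rho(y+te_i)-\rho(y)\le t/c$ for $t\ge0$. The right derivative $\partial_1\rho=\varphi'(y_1/y_2)$ is nonincreasing in $y_2$, so $\Delta_{\{1,2\}}\rho\le0$. Averaging $\rho(y+x)$ over small $x>0$ against smooth kernels gives smooth functions $r\ge0$ that converge to $\rho$. Their partial derivatives satisfy $0\le r_i\le1/c$ and $r_{12}\le0$.

Let $F=\mathbb Ee^{|y|-r(y)U}$. Let $\kappa$ and $\nu$ be the mean and variance of $U$ under its law tilted by $e^{-r(y)U}$, so that $0<\kappa\le c$. Differentiation gives
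$$\frac{\partial_iF}{F}=1-\kappa r_i\ge0,\qquad \frac{\partial_{12}F}{F}=(1-\kappa r_1)(1-\kappa r_2)+\nu r_1r_2-\kappa r_{12}\ge0.$$
Letting $r\to\rho$ proves (3.1). Admissibility follows from Theorems 4.2 and 4.3 and Example 4.1.

Each $\xi_i$ has a nonincreasing density on $[0,b_i]$, so $c\le(b_1+b_2)/2$. This settles the symmetric case. The last assertion is Theorem 2.3(b). $\square$

### 5.2 Three or more populations

A norm on $\mathbb R^k$ is *absolute* if it is unchanged by sign changes of the coordinates. Its restriction to the orthant defines a shape.

**Theorem 5.3.** *Let $k\ge3$, and let $\rho$ be the restriction of an absolute norm that is differentiable at two of the points $e_1,\dots,e_k$. Then $T_K$ is inadmissible.*

**Proof:** Let the two points be $e_2$ and $e_3$, and suppose $T_K$ is admissible. Put $\delta_t(y)=\rho(y+te_1)-\rho(y)\ge0$. Lemma 5.1 with $I=\{1,2,3\}$ and steps $(t,1,1)$ at the origin gives
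$$\delta_t(e_2+e_3)+\delta_t(0)\le\delta_t(e_2)+\delta_t(e_3).$$
The left side is at least $t\rho(e_1)$. The norm is even in $y_1$ and differentiable at $e_2$ and $e_3$, so the right side is $o(t)$ as $t\downarrow0$. This is a contradiction. $\square$

Admissible shapes nevertheless exist in every dimension, and the admissible simplices can be listed exactly.

**Theorem 5.4.** *Let $k\geq 1$ and $\rho(y)=\sum_iy_i/b_i$. Then $T_K$ is admissible if and only if*
$$b_1+\dots+b_k\le(k+1)\min_ib_i.\tag{5.1}$$

**Proof:** Here $U=\sum_{i\ge1}b_iD_i$, where $(D_0,\dots,D_k)$ is uniform on the probability simplex. So $c=\sum_i b_i/(k+1)$, and (5.1) is necessary by Lemma 5.1.

Condition (5.1) can be written as $\sum_i(b_i-\min b)\le\min b$, so every section inherits it. It is therefore enough to prove (3.1) for $K$.

Dilating $K$ does not change $M_K$, so assume $c=1$. Then $\alpha_i=b_i-1\ge0$ and $\sum_i\alpha_i=1$. Put $\zeta=1-U=D_0-\sum_i\alpha_iD_i$. For $F=e^{|y|}M_K$ the mixed partial derivatives are
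$$\partial_IF(y)=e^{|y|-\rho(y)}\,\mathbb E\Big[e^{\rho(y)\zeta}\prod_{i\in I}\frac{\alpha_i+\zeta}{b_i}\Big].$$
This is nonnegative if all moments of the bounded variable $\zeta$ are nonnegative.

Multiplying $\zeta$ by an independent $\mathrm{Gamma}(k+1,1)$ variable preserves the signs of its moments. The product is distributed as $E_0-\sum_i\alpha_iE_i$, with $E_0,\dots,E_k$ independent standard exponentials. Its moment generating function is
$$\frac1{(1-x)\prod_i(1+\alpha_ix)}=\exp\Big\{\sum_{j\ge1}\frac{x^j}{j}\Big(1+(-1)^j\sum_i\alpha_i^j\Big)\Big\}.$$
Since $\sum_i\alpha_i^j\le1$, all Taylor coefficients are nonnegative. $\square$

**Theorem 5.5.** *Let $k\ge2$ and $\rho(y)=\|y\|_p$ with $0<p\le\infty$. Then $T_K$ dominates $T_0$. It is admissible if and only if $p=1$, or $k=2$ and $p\ge1$.*

**Proof:** Dominance is Theorem 2.3(a). For $p<1$ we have $\rho(e_1+e_2)-\rho(e_1)-\rho(e_2)=2^{1/p}-2>0$, so $T_K$ is inadmissible by Lemma 5.1. For $p=1$ apply Theorem 5.4. For $p>1$ apply Theorem 5.2 when $k=2$ and Theorem 5.3 when $k\ge3$. $\square$

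**Remark 5.1.** Stein's truncation does not account for this inadmissibility. At $p=1$ we have $c=k/(k+1)$, so $c<1$ for $p$ slightly larger than $1$. For such $p$ the function $e^{v|z|}M_K(vz)$ is nondecreasing in $v$, and (1.3) gives $d_K(\rho(z))\le p_0+\ln(1+|z|)$. Truncation at this bound, as in [17, Theorem 2.1], leaves $T_K$ unchanged. Yet $T_K$ is inadmissible for $k\ge3$.

**Remark 5.2.** Thresholds at dimension three usually reflect transience of an associated Markov process [5, 7, 14]. Here the cutoffs of Lemma 4.1 work in every dimension. The threshold comes instead from the sign of a third mixed difference near the origin.

## 6 Special sampling schemes

Only the representation (1.1) was used, so the results apply in each of the following settings.

### 6.1 Record values

Suppose the first $n$ upper records of each population are observed. Take $X_i$ to be the first record of population $i$, and $S$ the sum of the $k$ record ranges. Then (1.1) holds with $m=k(n-1)$.

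### 6.2 Type-II and progressive Type-II censoring

Suppose $n_i$ units from population $i$ are put on test and $r_i\ge2$ failures are observed, with or without planned withdrawals. Take $X_i$ to be $n_i$ times the first failure time. Take $S$ to be the total time on test accumulated after the first failure in each population. Then (1.1) holds with $m=\sum_i(r_i-1)$.

Unequal $n_i$ lead naturally to asymmetric shapes. Conditioning on the plain sum of the first failure times uses the simplex with $b_i=n_i$. This always improves on the MRIE, and by Theorem 5.4 it is admissible exactly when $\sum_i n_i\le(k+1)\min_i n_i$. For $k=2$, conditioning on the larger first failure time uses a rectangle. By Theorem 5.2 this is admissible exactly when $n_1=n_2$.

## 7 Conclusions

Under squared error and linex losses, admissibility of a Brewster–Zidek estimator for several exponential populations depends only on the shape of the conditioning sets. The exact criterion is that $e^{|y|}M_K(y)$ be the distribution function of a measure. When negative locations are allowed, the same must hold for each coordinate section. Discs and squares satisfy the criterion, balls and cubes in higher dimensions do not, and the standard simplex always does. Taking $a=1$ gives the same conclusions for estimating $\sigma$ under the entropy loss $\delta/\sigma-\ln(\delta/\sigma)-1$.

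The dominating estimator in Theorem 3.1 comes from a separation argument, and we have not quantified its gain. We also do not know whether the criterion holds for every bowl-shaped loss, since (1.2) and (3.7) use the form of $L$.
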